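# A Short Proof of Global Convergence for a General Trust-Region Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let f = h(F), with F continuously differentiable and h locally Lipschitz. We study a trust-region algorithm that solves its subproblems exactly, in an arbitrary norm, and accepts steps by a general upper semi-continuous decrease test. Assume that the initial level set and the model matrices are bounded, and that the radii with which the iterations start are bounded away from zero. We give a short proof that every accumulation point of the iterates is stationary. This theorem is known when h is also regular, an assumption the new proof does not need. The proof rests on one observation: near a nonstationary point, a single fixed descent step is feasible for every subproblem that the algorithm solves.

## 1 Introduction

The subject of this paper is the unconstrained problem

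$$\underset{x\in\mathbb R^n}{\text{minimize}}\quad f(x)=h(F(x)),\tag{1.1}$$

where $F:\mathbb R^n\to\mathbb R^q$ is continuously differentiable and $h:\mathbb R^q\to\mathbb R$ is locally Lipschitz. A trust-region method for (1.1) obtains a trial step $s$ at the point $x$ by minimizing the local model

$$m(x,B,s)=h\big(F(x)+F'(x)s\big)+\tfrac12 s^TBs\tag{1.2}$$

over a ball. If $f$ does not decrease enough, the ball is shrunk and the model is minimized again.

For convex $h$, such methods were analyzed by Fletcher (1982), Powell (1983) and Yuan (1985). Other locally Lipschitz objectives and models are treated in Dennis, Li and Tapia (1995), Martínez and Moretti (1997), Apkarian, Noll and Ravanbod (2016), and Christof, De los Reyes and Meyer (2020). In these works a step must achieve a fixed fraction of the decrease predicted by the model.

The source paper, cited below as [S], takes $h$ to be regular in the sense of Clarke (1983) and allows the weaker test

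$$f(x+s)\le f(x)+c_1\gamma(x,B,s).\tag{1.3}$$

Here $\gamma$ is negative and upper semi-continuous, and $|\gamma|$ may be far smaller than the predicted decrease. The main result of [S], its Theorem 6.1, states that all accumulation points are stationary if the level set and the matrices are bounded and the starting radii are bounded away from zero. The proof there has four main ingredients:

- the convergence theorem of Zangwill (1969);
- the closedness of a point-to-set map that describes the algorithm;
- the fact that normalized steps accumulate at steepest descent directions as the radius vanishes;
- Clarke's calculus, which is used to bound the accepted radii from below.

The usual direct proofs for related algorithms avoid point-to-set maps. Like [S], however, they let the point move while the radius tends to zero. They therefore need first-order estimates, of the model decrease and of the model error, that are uniform in the point. They also treat vanishing and nonvanishing radii separately. See, for example, Theorem 1 of Apkarian, Noll and Ravanbod (2016), or Proposition 2.11 and Theorem 2.13 of Christof, De los Reyes and Meyer (2020). Those two papers also allow inexact steps, which neither [S] nor we consider.

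Our proof needs none of the four ingredients, no uniform first-order estimate, and no division into cases. We expand to first order at the accumulation point only. There we choose one step $v$ satisfying one strict inequality, (4.1) below. By continuity the inequality persists nearby, where it prevents the trust region from ever excluding $v$. One passage to the limit then gives the theorem. Regularity of $h$ plays no part.

Several ideas used here come from earlier work. The plan of bounding the radii from below near a nonstationary point is that of [S, Proposition 6.5]. The closest precedent for our way of doing so is Olikier and Waldspurger (2024, Proposition 5.2). For projected gradient descent on a nonregular set, they first fix a range of step sizes at the limit point and only then choose the neighborhood. Comparing the model minimizer with a fixed competitor and passing to the limit is the argument of Razaviyayn, Hong and Luo (2013, Theorem 1), whose models majorize $f$, so that no step is rejected. The final contradiction with the convergence of $f(x_k)$ is classical; see Zangwill (1969) and Polak (1971).

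Section 2 gives the definition of stationarity and the one fact needed about the model. Section 3 states the algorithm. The fixed step is constructed in section 4, and global convergence is deduced in section 5. No result from the literature is used in the proofs.

## 2 First-Order Behavior of f = h(F)

Throughout, $F$ and $h$ are as in (1.1), and $\|\cdot\|$ is an arbitrary norm on $\mathbb R^n$. We write $z=(x,B)$, where $B$ is any square matrix of order $n$. The *predicted decrease* and the *model error* are

$$p(z,s)=f(x)-m(x,B,s),\qquad e(z,s)=f(x+s)-m(x,B,s).$$

Both are continuous in $(z,s)$ and vanish at $s=0$, and

$$f(x+s)-f(x)=e(z,s)-p(z,s).\tag{2.1}$$

**Proposition 2.1** *For each fixed $z$, we have $e(z,s)=o(\|s\|)$ as $s\to0$.*

**Proof.** Let $L$ be a Lipschitz constant of $h$ near $F(x)$ for the Euclidean norm $|\cdot|$. For small $s$,

$$|e(z,s)|\le L\,|F(x+s)-F(x)-F'(x)s|+\tfrac12|s^TBs|=o(\|s\|).\qquad\square$$

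**Definition 2.2** *A point $x$ is stationary for $f$ if*

$$\liminf_{t\downarrow0}\frac{f(x+td)-f(x)}{t}\ge0\quad\text{for all } d\in\mathbb R^n.\tag{2.2}$$

A regular $h$ has one-sided directional derivatives by definition. In that case Proposition 2.1, with $B=0$, shows that the quotient in (2.2) converges to $h'(F(x);F'(x)d)$. Condition (2.2) then reads $f'(x;d)\ge0$ for all $d$, which is the definition of stationarity in [S].

## 3 The General Trust-Region Algorithm

We keep the names of the constants in [S]. Fix $0<c_1<1$ and $0<c_4<c_5<1$. Let $\gamma$ be a function on the set $D=\{(z,s)\mid p(z,s)>0\}$ such that

$$-p(z,s)\le\gamma(z,s)<0.\tag{3.1}$$

Start from any point $x_0$, any matrix $B_0$ and any $\delta_0>0$. With $z_k=(x_k,B_k)$, iteration $k$ runs as follows.

**STEP 0.** If $x_k$ is stationary, stop. Otherwise set $\mu=\delta_k$.

**STEP 1.** Let the trial step $s$ be any global solution of

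$$\text{minimize } m(x_k,B_k,s)\quad\text{subject to } \|s\|\le\mu.\tag{3.2}$$

**STEP 2.** If $f(x_k+s)\le f(x_k)+c_1\gamma(z_k,s)$, set $s_k=s$ and $x_{k+1}=x_k+s_k$, and go to STEP 3. Otherwise reject $s$, replace $\mu$ by any number in $[c_4\|s\|,\,c_5\|s\|]$, and return to STEP 1.

**STEP 3.** Choose $\delta_{k+1}>0$ and a matrix $B_{k+1}$.

Thus $\delta_k$ is the radius with which iteration $k$ starts, and $\mu$ is the current radius of its inner loop.

This scheme contains the algorithm of [S]. That paper requires

$$\max\{-|f'(x;s)|-\eta,\,-p(z,s)\}\le\gamma(z,s)<0$$

for a constant $\eta>0$. This condition can be met only on $D$, and there it implies (3.1). The radius update of [S] is a special case of STEP 3. It ends by replacing $\delta_{k+1}$ with $\max(\delta_{k+1},\Delta_{\min})$, and we use no other feature of it. Finally, where we stop at a stationary iterate, [S] repeats that iterate forever.

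## 4 A Fundamental Property of the Inner Loop

A trial step can be rejected only if its model error is large compared with its predicted decrease. While a good step $v$ is feasible, that decrease is at least the one predicted for $v$. A rejected step must then be so long that the next ball still contains $v$. The following theorem makes this precise.

**Theorem 4.1** *Let $z_*=(x_*,B_*)$, where $x_*$ is not stationary, and let $\Delta>0$. There exist a vector $v\ne0$ and a neighborhood $U$ of $z_*$, with $p(z,v)>0$ on $U$, that have the following property. If $z_k\in U$ and $\delta_k\ge\Delta$, then every radius $\mu$ and every trial step $s$ of iteration $k$ satisfy*

$$\mu\ge\|v\|\qquad\text{and}\qquad p(z_k,s)\ge p(z_k,v).$$

**Proof.** Since (2.2) fails at $x_*$, there are a unit vector $d$ and a number $a>0$ such that $f(x_*+td)-f(x_*)\le-at$ along a sequence $t\downarrow0$. Along this sequence, (2.1) and Proposition 2.1 give

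$$p(z_*,td)\ge at+o(t),\qquad \max_{\|s\|\le t/c_4}e(z_*,s)=o(t).$$

We may therefore fix one $t\in(0,\Delta]$ such that, with $v=td$, the inequality

$$\max_{\|s\|\le t/c_4}e(z,s)<(1-c_1)\,p(z,v)\tag{4.1}$$

holds at $z=z_*$. Both sides are continuous in $z$, the left side because $e$ is continuous and the ball is compact and fixed. Hence (4.1) holds on a neighborhood $U$ of $z_*$. Its left side is at least $e(z,0)=0$, so $p(z,v)>0$ on $U$.

Now let $z_k\in U$ and $\delta_k\ge\Delta$. We use induction along the inner loop, whose first radius is at least $t=\|v\|$. Suppose that the current radius is at least $t$. Then $v$ is feasible in (3.2), so the trial step satisfies $p(z_k,s)\ge p(z_k,v)>0$. In particular $\gamma(z_k,s)$ is defined. If $s$ is rejected, then (2.1) and (3.1) give

$$e(z_k,s)>p(z_k,s)+c_1\gamma(z_k,s)\ge(1-c_1)\,p(z_k,s)\ge(1-c_1)\,p(z_k,v).$$

By (4.1) this forces $\|s\|>t/c_4$. The next radius is therefore at least $c_4\|s\|>t$. $\square$

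## 5 Global Convergence of the General Trust-Region Algorithm

The hypotheses are those used in the proof of Theorem 6.1 of [S].

**H1.** The level set $E_0=\{x\mid f(x)\le f(x_0)\}$ is bounded.

**H2.** The sequence $\{B_k\}$ is bounded.

**H3.** For some $\Delta_{\min}>0$, we have $\delta_k\ge\Delta_{\min}$ for all $k\ge1$.

Hypothesis H3 concerns only the starting radii, and the update in [S] enforces it. The inner loop is free to take $\mu$ below $\Delta_{\min}$.

**Theorem 5.1** *Let $F$ be continuously differentiable, let $h$ be locally Lipschitz, and let $\gamma$ be upper semi-continuous on $D$ and satisfy (3.1). Run the algorithm of section 3 with any norm and any $x_0$, $B_0$ and $\delta_0>0$, and assume H1, H2 and H3. Then either the algorithm stops at a stationary point of $f=h(F)$, or it generates an infinite sequence $\{x_k\}$ whose accumulation points are all stationary.*

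In particular, $x_*$ is stationary for every accumulation point $(x_*,\delta_*,B_*)$ of $\{(x_k,\delta_k,B_k)\}$. For regular $h$, this is Theorem 6.1 of [S].

The next lemma shows that the iterates are well defined. We prove it after the theorem.

**Lemma 5.2** *If $x_k$ is not stationary, then iteration $k$ accepts a step after finitely many trials. Moreover $(z_k,s_k)\in D$ and $f(x_{k+1})<f(x_k)$.*

**Proof of Theorem 5.1.** Suppose that the algorithm does not stop. By Lemma 5.2, the sequence $\{x_k\}$ is infinite and $f(x_k)$ decreases. The iterates thus lie in $E_0$, so the steps $s_k=x_{k+1}-x_k$ are bounded by H1.

Assume that an accumulation point $x_*$ is not stationary. Using H2, choose an infinite index set $K$ along which $z_k\to z_*=(x_*,B_*)$ and $s_k\to s_*$. Take $v$ from Theorem 4.1 with $\Delta=\Delta_{\min}$. By H3, we have $p(z_k,s_k)\ge p(z_k,v)$ for all large $k\in K$. In the limit,

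$$p(z_*,s_*)\ge p(z_*,v)>0,\tag{5.1}$$

so $(z_*,s_*)\in D$. The monotone sequence $\{f(x_k)\}$ converges to $f(x_*)$. The acceptance test, upper semi-continuity and (3.1) now give

$$0=\lim_{k\in K}\,[f(x_{k+1})-f(x_k)]\le c_1\limsup_{k\in K}\gamma(z_k,s_k)\le c_1\gamma(z_*,s_*)<0,$$

a contradiction. $\square$

**Proof of Lemma 5.2.** Apply Theorem 4.1 with $z_*=z_k$ and $\Delta=\delta_k$. All radii of iteration $k$ are at least $\|v\|>0$, and all its trial steps satisfy $(z_k,s)\in D$. Each rejection multiplies the radius by at most $c_5<1$, so there are only finitely many rejections. The accepted step decreases $f$ because $\gamma<0$ on $D$. $\square$

**Remark.** One might read [S] as imposing its conditions on $\gamma$ only at possible trial steps. These are the pairs $(z,s)$ for which $x$ is nonstationary and $s$ minimizes the model over some ball $\|u\|\le\mu$ with $\mu>0$. The proof covers this reading too, because $(z_*,s_*)$ is such a pair. Indeed, $s_*\neq0$ by (5.1). Each $u$ with $\|u\|<\|s_*\|$ is feasible for the subproblem that produced $s_k$ when $k\in K$ is large, so $p(z_*,s_*)\ge p(z_*,u)$. By continuity the same inequality holds when $\|u\|=\|s_*\|$.

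## 6 Summary and Concluding Remarks

We have derived the global convergence theorem of [S] from the single inequality (4.1). The result keeps the arbitrary norm, the indefinite matrices and the general acceptance test of [S]. As in [S], it requires exact solutions of the subproblems, upper semi-continuity of $\gamma$, and hypotheses H1–H3. It does not require $h$ to be regular. The composite structure enters only through the continuity of $f$ and $m$, the identity $m(x,B,0)=f(x)$, and Proposition 2.1.

The customary uniform estimate of the model decrease is not hidden in the argument, since it can be false under the hypotheses of Theorem 5.1. Take $n=q=1$, $F(x)=x$, $h(y)=y^2+\min\{y,0\}$ and $B=0$. The origin is not stationary, because $f'(0;-1)=-1$. Yet for $0<\mu\le x$, the largest predicted decrease at $x$ within radius $\mu$ is at most $2x\mu$. Hence no lower bound $a\mu$ with $a>0$ holds for all small $\mu$ and all $x$ near the origin. Theorem 4.1 needs no such bound, because it fixes the length of $v$ before it chooses the neighborhood.

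## References

Statement numbers for works with an arXiv identifier refer to the arXiv versions.

[S] The source paper, which defines the General Trust-Region Algorithm for $f=h(F)$ (section 3) and states its global convergence (Theorem 6.1). The available copy shows no author or title.

P. Apkarian, D. Noll and L. Ravanbod (2016). Nonsmooth bundle trust-region algorithm with applications to robust stability. *Set-Valued and Variational Analysis* 24, 115–148. arXiv:1504.00648.

C. Christof, J. C. De los Reyes and C. Meyer (2020). A nonsmooth trust-region method for locally Lipschitz functions with application to optimization problems constrained by variational inequalities. *SIAM Journal on Optimization* 30. arXiv:1711.03208.

F. H. Clarke (1983). *Optimization and Nonsmooth Analysis*. Wiley.

J. E. Dennis, S.-B. Li and R. A. Tapia (1995). A unified approach to global convergence of trust region methods for nonsmooth optimization. *Mathematical Programming* 68, 319–346.

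R. Fletcher (1982). A model algorithm for composite nondifferentiable optimization problems. *Mathematical Programming Study* 17, 67–76.

J. M. Martínez and A. C. Moretti (1997). A trust region method for minimization of nonsmooth functions with linear constraints. *Mathematical Programming* 76, 431–449.

G. Olikier and I. Waldspurger (2024). Projected gradient descent accumulates at Bouligand stationary points. arXiv:2403.02530.

E. Polak (1971). *Computational Methods in Optimization: A Unified Approach*. Academic Press.

M. J. D. Powell (1983). General algorithms for discrete nonlinear approximation calculations. In *Approximation Theory IV*. Academic Press.

M. Razaviyayn, M. Hong and Z.-Q. Luo (2013). A unified convergence analysis of block successive minimization methods for nonsmooth optimization. *SIAM Journal on Optimization* 23, 1126–1153. arXiv:1209.2385.

Y. Yuan (1985). Conditions for convergence of trust region algorithms for nonsmooth optimization. *Mathematical Programming* 31, 220–228.

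W. I. Zangwill (1969). *Nonlinear Programming: A Unified Approach*. Prentice-Hall.
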